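\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dB}{\overleftarrow{dB}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fM}{\mathfrak{M}^2}
\DeclareMathOperator{\abs}{abs}

\begin{document}

\begin{center}
{\large\textbf{The sharp order of time regularity for McKean-Vlasov forward-backward doubly stochastic differential equations in Hilbert spaces and applications to stochastic control}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the time regularity of solutions of monotone, fully coupled McKean-Vlasov forward-backward doubly stochastic differential equations in separable Hilbert spaces. The coefficients are deterministic, Lipschitz, and $1/2$-H\"older in time. Suppose that the noise coefficients are $\theta$-dissipative and $L$-Lipschitz in the martingale integrands. Then the solution has Sobolev regularity of every order below $\frac1\pi\arcsin(\theta/L)$, with dimension-free bounds. If the system is strongly monotone, an implicit scheme converges at every such order. For $\theta<L$ the exponent is sharp, already for classical forward-backward equations, and no method on a deterministic grid has a higher order throughout this class. Thus the order $1/2$ of the finite-dimensional theory can fail by a power. As an application, we find the sharp order of approximation by piecewise constant controls for a class of strongly convex problems with directly controlled drift and diffusion.
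\end{abstract}

\textbf{MSC 2010:} 60H10, 60H07, 65C30, 93E20.

\textbf{Keywords:} Forward-backward doubly SDEs, Hilbert space, McKean-Vlasov, monotonicity condition, path regularity, piecewise constant controls, time discretization, Volterra operator.

\section{Introduction}

Backward doubly stochastic differential equations go back to Pardoux and Peng \cite{PP}, who used them to represent solutions of stochastic PDEs. Peng and Shi \cite{PS} coupled such an equation with a forward one and solved the resulting system under a monotonicity condition. These forward-backward doubly stochastic differential equations (FBDSDEs) are the Hamiltonian systems of doubly stochastic control problems. Al-Hussein, Ninouh and Gherbal \cite{ANG} proved existence and uniqueness in separable Hilbert spaces for the McKean-Vlasov version (MV-FBDSDEs)
\begin{equation}\label{eq:sys}
\left\{\begin{array}{l}
dy_t=f(t,v_t,\mathbb{P}_{v_t})\,dt+g(t,v_t,\mathbb{P}_{v_t})\,dW_t-z_t\,\dB_t,\smallskip\\
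dY_t=F(t,v_t,\mathbb{P}_{v_t})\,dt+G(t,v_t,\mathbb{P}_{v_t})\,\dB_t+Z_t\,dW_t,\smallskip\\
y_0=x,\quad Y_T=h(y_T,\mathbb{P}_{y_T}),
\end{array}\right.
\end{equation}
where $v=(y,Y,z,Z)$. They also derived a sufficient maximum principle.

This theory produces $z$ and $Z$, and hence the optimal controls, only as square integrable processes. To approximate them one has to know how regular they are in time. For decoupled Lipschitz forward-backward SDEs (FBSDEs) in Euclidean spaces, Zhang \cite{Zh} proved that $Z$ lies within $O(n^{-1/2})$ of a step process with $n$ steps. The same order was obtained for weakly coupled equations by Bender and Zhang \cite{BZ}, for coupled McKean-Vlasov equations by Reisinger, Stockinger and Zhang \cite{RSZ1}, and for decoupled doubly stochastic equations in \cite{Am,BBMM}. In these works the spaces are finite-dimensional and the forward diffusion does not depend on $Z$. Adaptive grids for fully coupled FBSDEs are studied in \cite{Ad}. We know of no rate for fully coupled FBDSDEs, even in dimension one.

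On the control side, Krylov \cite{Kr} and Jakobsen, Picarelli and Reisinger \cite{JPR} proved that piecewise constant controls approximate the value at the orders $1/6$ and $1/4$, respectively, for finite-dimensional problems with Lipschitz data and compact control set. Linear-convex mean-field problems with uncontrolled diffusion are treated in \cite{RSZ2}. In all of these results the order is a universal number.

This paper has two aims. The first is to show that for (\ref{eq:sys}) there is no universal order, and to find the true one. Let the coefficients be deterministic and $1/2$-H\"older in time. Under the Lipschitz and monotonicity conditions of \cite{ANG}, the solution always has some positive order of regularity, independent of the dimension. If $(z,Z)\mapsto(G,g)$ is $\theta$-dissipative and $L$-Lipschitz, it has every order below
\begin{equation}\label{eq:exp}
\frac1\pi\arcsin\frac{\theta}{L}
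\end{equation}
(Theorem~\ref{thm:reg}). For strongly monotone systems, an implicit scheme attains these orders (Theorem~\ref{thm:scheme}). For $\theta<L$ the number (\ref{eq:exp}) cannot be increased, whatever the method and the deterministic grid (Theorem~\ref{thm:sharp}). It can be arbitrarily small. The loss already occurs for an autonomous FBSDE with affine dynamics and a Lipschitz terminal condition (Proposition~\ref{prop:core}).

The second aim is the corresponding result in control. Consider strongly convex McKean-Vlasov doubly stochastic problems in which the drift and the diffusion are the controls, and in which the cost of the diffusion terms has condition number $m_2/m_1$. Under the assumptions of Section~\ref{sec:control}, the sharp order of approximation of the value by piecewise constant controls is $\frac4\pi\arctan\sqrt{m_1/m_2}$ (Theorem~\ref{thm:control}). The same number is the optimal H\"older exponent of Piccinini and Spagnolo \cite{PiS} for isotropic elliptic equations in the plane.

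The upper bounds rest on a product formula for a fractional energy on Wiener space (Proposition~\ref{prop:ito}). Its defect is measured by the angle between past and future, a notion of Helson and Szeg\H{o} \cite{HS}. We avoid derivatives of the coefficients by coupling with a rotated noise, as Geiss and Ylinen \cite{GY} do for backward SDEs. For the lower bounds we use a matrix equation whose high-dimensional limit is a sectorial Volterra operator. Its singular values are estimated by a quantitative form of the Keldysh--Lidskii argument \cite[Chapter~V]{GK}. The connection between the matrix absolute value and triangular truncation is known from Davies \cite{Da}, and lower bounds by conditioning on the observed noise go back to Clark and Cameron \cite{CC}.

Section~\ref{sec:not} fixes the notation and the assumptions. Section~\ref{sec:main} proves regularity and the convergence of the scheme, and closes with the counterexample. Section~\ref{sec:control} treats the control problem.

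\section{Notation and Formulation of the Problem}\label{sec:not}

Fix $T>0$ and separable real Hilbert spaces $H,E_1,E_2$. Let $W$ and $B$ be independent cylindrical Wiener processes on $E_1$ and $E_2$. Let $\mathcal F_t$ be the completed $\sigma$-field generated by $(W_s)_{s\le t}$ and $(B_s-B_t)_{t\le s\le T}$.

We write $|\cdot|$ and $\la\cdot,\cdot\ra$ for Hilbert norms and inner products, including those of the Hilbert--Schmidt spaces $L_2(E_i,H)$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. The norm and inner product of $L^2([0,T]\times\Omega)$ are $\|\cdot\|_T$ and $(\cdot,\cdot)_T$. The space $\fM$ consists of the processes $u$ with $\|u\|_T<\infty$ such that $u_t$ is $\mathcal F_t$-measurable for a.e.\ $t$.

We call $V\in\fM$ an \emph{It\^o process} with coefficients $(b,\sigma,\rho)\in\fM$ if
\[
V_t=V_0+\int_0^tb_r\,dr+\int_0^t\sigma_r\,dW_r-\int_0^t\rho_r\,\dB_r ,
\]
the last integral being a backward It\^o integral. Two such processes satisfy the product formula (\cite[Lemma~1.3]{PP}, \cite[Section~3.1]{ANG})
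\begin{equation}\label{eq:ito}
\E\la V_t,V'_t\ra-\E\la V_s,V'_s\ra=\int_s^t\E\big[\la b,V'\ra+\la V,b'\ra+\la\sigma,\sigma'\ra-\la\rho,\rho'\ra\big]\,dr .
\end{equation}

We abbreviate
\[
X=(y,Y),\quad \zeta=(z,Z),\quad v=(X,\zeta),\quad \Sigma=(G,g),\quad A=(F,f,G,g).
\]
Both $v$ and $A$ take values in $H\times H\times L_2(E_2,H)\times L_2(E_1,H)$. The functions $A$ and $h$ are deterministic, and Borel in the state variable. For square integrable random variables we set $A_t[v]=A(t,v,\mathbb P_v)$ and $h[y]=h(y,\mathbb P_y)$.

\begin{definition}
A solution of (\ref{eq:sys}) is a process $v\in\fM$ such that $y_0=x$, $Y_T=h[y_T]$, and $y$, $Y$ are It\^o processes with coefficients $(f,g,z)$ and $(F,Z,-G)$, where $(F,f,G,g)_t=A_t[v_t]$.
\end{definition}

The following inequalities are required for all times and all square integrable $v,v'$ on any probability space. We write $\Delta v=v-v'$, $\Delta A=A_t[v]-A_t[v']$, and so on.

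\medskip
$(\mathbf A_1)$ (\textbf{Lipschitz conditions}) $\|\Delta A\|\le C_0\|\Delta v\|$ and $\|\Delta h\|\le C_0\|\Delta y\|$.

\medskip
$(\mathbf A_2)$ (\textbf{Monotonicity conditions}) There are $\theta_1,\theta_2,\theta_3\ge0$, with $\theta_1+\theta_2>0$ and $\theta_2+\theta_3>0$, such that
\[
\E\la\Delta A,\Delta v\ra\le-\theta_1\|\Delta(y,z)\|^2-\theta_2\|\Delta(Y,Z)\|^2,\qquad \E\la\Delta h,\Delta y\ra\ge\theta_3\|\Delta y\|^2 .
\]
If $\theta_1\theta_2=0$, there is in addition $\gamma<1$ such that
\[
\|\Delta g\|^2\le C_0\|\Delta(y,Y,Z)\|^2+\gamma\|\Delta z\|^2,\qquad
\|\Delta G\|^2\le C_0\|\Delta(y,Y,z)\|^2+\gamma\|\Delta Z\|^2 .
\]

$(\mathbf A_3)$ (\textbf{Time regularity}) $|x|+\|h[0]\|+\|A_0[0]\|\le C_0$, and
\[
\|A_t[v]-A_{t'}[v]\|\le C_0|t-t'|^{1/2}(1+\|v\|).
\]

The value of the exponent will come from one more condition, which concerns the noise coefficients only.

\medskip
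$(\mathbf A_4)$ (\textbf{Angle condition}) There are $\eta\in(0,1]$ and $c_1,c_2>0$ such that, with $\Psi=(c_1g,\,Z/c_1,\,c_2G,\,z/c_2)$,
\[
\E\la\Delta\Sigma,\Delta\zeta\ra\le-\frac\eta2\|\Delta\Psi\|^2\qquad\text{whenever }\Delta X=0 .
\]

\begin{remark}\label{rk}
{\rm (i)} The Lipschitz and monotonicity conditions of \cite{ANG} imply $(\mathbf A_1)$ and $(\mathbf A_2)$, our $\gamma$ being twice theirs. We call the system strongly monotone if $\theta_1,\theta_2>0$.

{\rm (ii)} Suppose that, whenever $\Delta X=0$,
\begin{equation}\label{eq:thetaL}
\E\la\Delta\Sigma,\Delta\zeta\ra\le-\theta\|\Delta\zeta\|^2,\qquad\|\Delta\Sigma\|\le L\|\Delta\zeta\| ,
\end{equation}
where $0<\theta\le L$. Then $(\mathbf A_4)$ holds with $\eta=\theta/L$ and $c_1=c_2=L^{-1/2}$.
\end{remark}

Functions of time are extended by zero outside $[0,T]$. Their Sobolev norm of order $\alpha$ is $|u|_\alpha=|(1-\partial_t^2)^{\alpha/2}u|_{L^2(\R)}$.

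The pair $(W,B)$ defines an isonormal process $\mathbf W$ on $\mathfrak h=L^2(0,T;E_1)\oplus L^2(0,T;E_2)$. Its Malliavin derivative $D=(D^W,D^B)$ has domain $\mathbb D^{1,2}$; see \cite{Nu}. We regard $D\xi$ as a function $s\mapsto D_s\xi$ of time. If $\xi$ is $\mathcal F_r$-measurable, then $D^W\xi$ is supported in $[0,r]$ and $D^B\xi$ in $[r,T]$.

For $n\ge1$ let $\tau=T/n$ and $t_k=k\tau$, and let $W^{(k)},B^{(k)}$ be the increments over $[t_k,t_{k+1}]$. Put
\[
\mathcal G_k=\sigma\big(W^{(j)},\,j<k;\ B^{(j)},\,j>k\big),\qquad \E_k=\E[\,\cdot\,|\mathcal G_k].
\]
Let $\mathcal V_n\subset\fM$ be the space of processes that are constant and $\mathcal G_k$-measurable on each $[t_k,t_{k+1})$, and let $\Pi_n$ be the orthogonal projection onto it.

In the upper bounds, $c$ and $C$ are positive constants that depend only on $T$, $\alpha$ and the constants in the assumptions. In particular they do not depend on $H$, $E_1$ or $E_2$.

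\section{Regularity and Approximation Theorems}\label{sec:main}

\subsection{Regularity of the Solutions of MV-FBDSDEs}

\begin{theorem}\label{thm:reg}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$, and let $v$ solve (\ref{eq:sys}). There is $\alpha_0\in(0,\frac12]$, depending only on $T$ and the constants in the assumptions, such that for $0<\alpha<\alpha_0$,
\begin{equation}\label{eq:reg}
\E|v|_\alpha^2+\int_0^T\E|Dv_t|_\alpha^2\,dt\le C,\qquad \|v-\Pi_nv\|_T\le Cn^{-\alpha}\quad(n\ge1).
\end{equation}
If $(\mathbf A_4)$ holds as well, one can take $\alpha_0=\frac1\pi\arcsin\eta$.
\end{theorem}

We first reduce all cases of $(\mathbf A_2)$ to one. Given smooth functions $\varphi_1,\varphi_2$ of time, set
\[
\begin{array}{llll}
\hat y=y-\varphi_2Y,&\hat f=f-\varphi_2F-\varphi_2'Y,&\hat g=g-\varphi_2Z,&\hat z=z+\varphi_2G,\smallskip\\
\hat Y=Y+\varphi_1y,&\hat F=F+\varphi_1f+\varphi_1'y,&\hat Z=Z+\varphi_1g,&\hat G=G-\varphi_1z .
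\end{array}
\]
Form $\hat v,\hat A,\hat\zeta,\hat\Sigma,\hat\Psi$ from these, taking $c_1=c_2=1$ if $(\mathbf A_4)$ is not assumed. They are functions of $(t,v)$ that satisfy bounds of the form $(\mathbf A_1)$ and $(\mathbf A_3)$. Along a solution, $\hat y$ and $\hat Y$ are It\^o processes with coefficients $(\hat f,\hat g,\hat z)$ and $(\hat F,\hat Z,-\hat G)$.

\begin{lemma}\label{lem:hat}
The functions $\varphi_1,\varphi_2$ can be chosen so that the following hold.

{\rm (i)} $\E\la\Delta\hat A,\Delta\hat v\ra\le-c\|\Delta v\|^2$.

{\rm (ii)} $\E\la\Delta\hat y,\Delta\hat Y\ra$ is nonnegative at $t=T$ if $Y=h[y]$ and $Y'=h[y']$. It is nonpositive at $t=0$ if $\Delta y=0$.

{\rm (iii)} For some $\hat\eta\in(0,1]$, we have $\E\la\Delta\hat\Sigma,\Delta\hat\zeta\ra\le-\frac{\hat\eta}2\|\Delta\hat\Psi\|^2$ whenever $\Delta X=0$. Under $(\mathbf A_4)$, any prescribed $\hat\eta<\eta$ can be achieved.
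\end{lemma}

\begin{proof}
If $\theta_1\theta_2>0$, take $\varphi_1=\varphi_2=0$.

If $\theta_1=0$, then $\theta_2>0$, and we take $\varphi_2=0$ and $\varphi_1=\delta e^{-\lambda t}$. Then
\[
\la\Delta\hat A,\Delta\hat v\ra=\la\Delta A,\Delta v\ra+\varphi_1\big[2\la\Delta f,\Delta y\ra-\lambda|\Delta y|^2+|\Delta g|^2-|\Delta z|^2\big].
\]
For large $\lambda$ the bracket has expectation at most $-\frac{1-\gamma}2\|\Delta(y,z)\|^2+C\|\Delta(Y,Z)\|^2$. So (i) holds for small $\delta$, and (ii) is immediate.

If $\theta_2=0$, then $\theta_1,\theta_3>0$, and we take $\varphi_1=0$ and $\varphi_2=\delta e^{\lambda(t-T)}$. The added term is now
\[
\varphi_2\big[-2\la\Delta F,\Delta Y\ra-\lambda|\Delta Y|^2+|\Delta G|^2-|\Delta Z|^2\big],
\]
and (i) follows in the same way. The quantity in (ii) is at least $(\theta_3-\delta C_0^2)\|\Delta y\|^2$ at $T$, and it equals $-\varphi_2(0)\|\Delta Y\|^2$ at $0$.

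The first claim of (iii) follows from (i) and the Lipschitz continuity of $\hat\Psi$. For the second, note that $\la\Sigma,\zeta\ra$ is a quadratic form in $\Psi$, and that $\hat\Psi$ is the image of $\Psi$ under a linear map within $O(\delta)$ of the identity. It therefore suffices to decrease $\delta$.
\end{proof}

The next fact is standard, and it replaces the chain rule. Let $R\ge0$ be a bounded self-adjoint operator on $\mathfrak h$, and let $\mathbf W'$ be an independent copy of $\mathbf W$. For a functional $\xi$ of $\mathbf W$ and $\delta>0$, let $\xi^\delta$ be the same functional of the isonormal process
\[
k\mapsto\mathbf W(e^{-\delta R}k)+\mathbf W'\big((I-e^{-2\delta R})^{1/2}k\big).
\]

\begin{lemma}\label{lem:mehler}
For $\xi,\xi'\in\mathbb D^{1,2}$,
\[
\lim_{\delta\downarrow0}\frac1{2\delta}\E\la\xi^\delta-\xi,\xi'^\delta-\xi'\ra=\E\la RD\xi,D\xi'\ra .
\]
If $R=I$ and $\xi$ is square integrable, then $\sup_\delta\|\xi^\delta-\xi\|^2/(2\delta)$ equals $\|D\xi\|^2$ when $\xi\in\mathbb D^{1,2}$, and is infinite otherwise.
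\end{lemma}

\begin{proof}
On the $j$th chaos, $\xi\mapsto\E[\xi^\delta|\mathbf W]$ acts as $(e^{-\delta R})^{\otimes j}=e^{-\delta R_j}$. Here $R_j$ is the operator of the form $\E\la RD\,\cdot,D\,\cdot\ra$ on that chaos, and its norm is at most $j$ times that of $R$. The expression under the limit is the form of $\bigoplus_j(I-e^{-\delta R_j})/\delta$. The two claims follow by dominated and by monotone convergence, respectively.
\end{proof}

Since $v^\delta$ has the law of $v$, we have $(A_t[v])^\delta=A_t[v^\delta]$, and likewise for $h$. Consequently, our quadratic inequalities between increments stay true when each inner product of increments is replaced by the form $\E\la RD\,\cdot,D\,\cdot\ra$. We call this \emph{transferring} the inequality to that form.

\begin{lemma}\label{lem:first}
The solution satisfies $\|v\|_T+\sup_t\|X_t\|\le C$ and $\int_0^T\|Dv_t\|^2dt\le C$.
\end{lemma}

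\begin{proof}
The equations give $\sup_t\|X_t\|\le C(1+\|v\|_T)$. Apply (\ref{eq:ito}) to $\hat y,\hat Y$. Use Lemma~\ref{lem:hat}(i) with $v'=0$, and (ii) with $X'=(0,h[0])$ at $T$ and $X'=(x,0)$ at $0$. This gives $c\|v\|_T^2\le C(1+\|v\|_T)$, and the first claim follows.

Now take $R=I$. Then $v^\delta$ solves (\ref{eq:sys}) with $W$ replaced by $e^{-\delta}W+(1-e^{-2\delta})^{1/2}W'$, and similarly for $B$. Apply (\ref{eq:ito}) to $\hat y-\hat y^\delta$ and $\hat Y-\hat Y^\delta$, with the noises $(W,W')$ and $(B,B')$. By Lemma~\ref{lem:hat},
\begin{align*}
0&\le(\hat A-\hat A^\delta,\hat v-\hat v^\delta)_T+(1-e^{-\delta})\big[(\hat\Sigma,\hat\zeta^\delta)_T+(\hat\Sigma^\delta,\hat\zeta)_T\big]\\
&\le-c\|v-v^\delta\|_T^2+C\delta .
\end{align*}
Lemma~\ref{lem:mehler} and Fatou's lemma finish the proof.
\end{proof}

Call an It\^o process $V$ \emph{differentiable} if $V,b,\sigma,\rho\in L^2(0,T;\mathbb D^{1,2})$. By the last two lemmas, $y,Y,\hat y,\hat Y$ are differentiable, and these norms are bounded by $C$.

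For differentiable $V$, the rules for differentiating stochastic integrals \cite[Section~1.3]{Nu} give $V_t\in\mathbb D^{1,2}$ for all $t$. Since $D^WV_0=0$, they also give, for a.e.\ $s$ and all $t\ge s$,
\begin{equation}\label{eq:D}
D^W_sV_t=\sigma_s+\int_s^tD^W_sb_r\,dr+\int_s^tD^W_s\sigma_r\,dW_r-\int_s^tD_s^W\rho_r\,\dB_r .
\end{equation}
Thus $D^W_sV$ is an It\^o process on $[s,T]$. Time reversal exchanges $W$ with $B$ and turns $(b,\sigma,\rho)$ into $(-b,\rho,\sigma)$. It yields the corresponding formula for $D^B$.

\medskip
We now define bounded approximations of the norm $|\cdot|_\alpha$. Fix $\alpha\in(0,\frac12)$ and $\varepsilon\in(0,1)$. No constant below depends on $\varepsilon$. The function $m_\varepsilon(p)=\big(\frac{1+p}{1+\varepsilon p}\big)^\alpha$ is bounded, and it is a composition of Bernstein functions. Hence \cite[Chapter~3]{SSV}
\[
m_\varepsilon(p)=1+\int_0^\infty(1-e^{-p\ell})\,\nu(d\ell),\qquad \operatorname{Re}p\ge0,
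\]
with a finite positive measure $\nu$. On Hilbert-valued $L^2(\R)$, whose norm we write as $|\cdot|_0$, define
\[
Mu=u+\int_0^\infty\big(u-u(\cdot-\ell)\big)\,\nu(d\ell).
\]
The value $Mu(t)$ depends only on the past of $u$, and $M^*u(t)$ only on its future. The Fourier symbol of $M$ is $m_\varepsilon(i\lambda)$, and $|\arg m_\varepsilon(i\lambda)|\le\pi\alpha/2$.

We have $|m_\varepsilon(i\lambda)|^2=m_{\varepsilon^2}(\lambda^2)$. Since $e^{-\lambda^2\ell}$ is a Gaussian characteristic function, this equals $1+\int(1-\cos\lambda\ell)\,\varpi(d\ell)$ for a finite, symmetric, positive measure $\varpi$. Writing $\Delta_\ell u=u(\cdot+\ell)-u$, we get
\begin{equation}\label{eq:a}
\begin{split}
a(u,u')&:=\la Mu,Mu'\ra_0=\la M^*u,M^*u'\ra_0\\
&\phantom{:}=\la u,u'\ra_0+\frac12\int_\R\la\Delta_\ell u,\Delta_\ell u'\ra_0\,\varpi(d\ell).
\end{split}
\end{equation}
We write $a(u)=a(u,u)$, and similarly for other forms. Random functions are regarded as $L^2(\Omega)$-valued, so that $a$ includes an expectation. Note that $a(u)$ increases to $\E|u|_\alpha^2$ as $\varepsilon\downarrow0$. Also,
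\begin{equation}\label{eq:pi}
\int_\R(|\ell|\wedge1)\,\varpi(d\ell)\le a(1_{[0,1]})\le|1_{[0,1]}|_\alpha^2<\infty .
\end{equation}

\begin{lemma}\label{lem:angle}
{\rm (i)} If $u$ is supported in $(-\infty,r]$, then $|1_{(r,\infty)}Mu|_0\le\sin(\pi\alpha)\,|Mu|_0$.

{\rm (ii)} If each $u_r$ is supported in $(-\infty,r]$ and $|u_r(s)|\le\beta(s)$, then
\[
\int_\R|1_{(r,\infty)}Mu_r|_0^2\,dr\le C|\beta|_0^2 .
\]
The reflected statements hold for $M^*$.
\end{lemma}

\begin{proof}
(i) Let $c_\alpha=\cos\pi\alpha$. Since $M^*u$ vanishes on $(r,\infty)$, the left side is at most $|(M-c_\alpha M^*)u|_0$. For $m=m_\varepsilon(i\lambda)$,
\[
|m-c_\alpha\bar m|^2=|m|^2\big(1-2c_\alpha\cos(2\arg m)+c_\alpha^2\big)\le|m|^2(1-c_\alpha^2).
\]

(ii) For $t>0$ we have $|Mu_r(r+t)|\le\int_{[t,\infty)}\beta(r+t-\ell)\,\nu(d\ell)$. The norm of this expression in $L^2(dr)$ is at most $\nu([t,\infty))\,|\beta|_0$. Moreover,
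\[
(1-e^{-1})\,\nu([t,\infty))\le m_\varepsilon(1/t)-1\le\min(t^{-\alpha},t^{-1}),
\]
which is square integrable on $(0,\infty)$.
\end{proof}

For random variables in $\mathbb D^{1,2}$ define
\begin{align*}
\cE(\xi,\xi')&=a(D^W\xi,D^W\xi')+a(D^B\xi,D^B\xi'),\\
q_r(\xi,\xi')&=\E\int_r^\infty\la MD^W\xi,MD^W\xi'\ra\,dt+\E\int_{-\infty}^r\la M^*D^B\xi,M^*D^B\xi'\ra\,dt .
\end{align*}
For processes put
\[
\cD(u,u')=\int_0^T\cE(u_r,u'_r)\,dr,\qquad Q(u,u')=\int_0^Tq_r(u_r,u'_r)\,dr .
\]
These are finite on $L^2(0,T;\mathbb D^{1,2})$ because $M$ is bounded. Lemma~\ref{lem:angle}(i) gives
\begin{equation}\label{eq:q}
q_r(\xi)\le\sin^2(\pi\alpha)\,\cE(\xi)\qquad\text{if $\xi$ is $\mathcal F_r$-measurable.}
\end{equation}
By (\ref{eq:D}) and its reversal, $\beta(s)=\sup_r\|D_sX_r\|$ satisfies $|\beta|_0\le C$. Lemma~\ref{lem:angle}(ii) then gives
\begin{equation}\label{eq:QX}
Q(X)\le C .
\end{equation}

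The key step is the following version of (\ref{eq:ito}) for the energy $\cE$.

\begin{proposition}\label{prop:ito}
For differentiable It\^o processes $V,V'$,
\begin{align*}
\cE(V_T,V'_T)-\cE(V_0,V'_0)={}&\cD(b,V')+\cD(V,b')+\cD(\sigma,\sigma')-\cD(\rho,\rho')\\
&+a(\sigma,\sigma')-a(\rho,\rho')+\mathcal R,
\end{align*}
where
\begin{align*}
|\mathcal R|\le{}&\sqrt{Q(\sigma)a(\sigma')}+\sqrt{Q(\sigma')a(\sigma)}+\sqrt{Q(\rho)a(\rho')}+\sqrt{Q(\rho')a(\rho)}\\
&+C\,\cD(b)^{1/2}\|(\sigma',\rho')\|_T+C\,\cD(b')^{1/2}\|(\sigma,\rho)\|_T .
\end{align*}
\end{proposition}

\begin{proof}
We treat the part of $\cE$ that involves $D^W$, and write $D$ for $D^W$. This part vanishes at time $0$. Put $U_s=\int_s^TD_s\sigma_r\,dW_r$, and define $U'$ likewise. For $s,s'$ outside a null set, apply (\ref{eq:ito}) to $D_sV$ and $D_{s'}V'$ on $[s\vee s',T]$. We obtain
\begin{equation}\label{eq:ss}
\begin{split}
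\E\la D_sV_T,D_{s'}V'_T\ra=\Gamma(s,s')+\int_0^T\E\big[&\la D_sb,D_{s'}V'\ra+\la D_sV,D_{s'}b'\ra\\
&+\la D_s\sigma,D_{s'}\sigma'\ra-\la D_s\rho,D_{s'}\rho'\ra\big]dr,
\end{split}
\end{equation}
where $\Gamma(s,s')=\E\la D_sV_{s\vee s'},D_{s'}V'_{s\vee s'}\ra$. The integrand vanishes for $r<s\vee s'$. We claim that
\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma(s,s')=\E\la\sigma_s,\sigma'_{s'}\ra&+\E\Big\la U_s+\int_0^{s'}D_sb_r\,dr,\ \sigma'_{s'}\Big\ra\\
&+\E\Big\la\sigma_s,\ U'_{s'}+\int_0^sD_{s'}b'_r\,dr\Big\ra .
\end{split}
\end{equation}
By symmetry, let $s\le s'$. Then the last term of (\ref{eq:Gamma}) is zero, and $\Gamma(s,s')=\E\la D_sV_{s'},\sigma'_{s'}\ra$. Insert (\ref{eq:D}). The variable $\sigma'_{s'}$ is $\mathcal F_{s'}$-measurable, so it is orthogonal to backward integrals over $[s,s']$ and to forward integrals over $[s',T]$. This proves (\ref{eq:Gamma}).

Now set $s'=s+\ell$ in (\ref{eq:ss}), and integrate against $ds$ and against the finite signed measure $(1+\varpi(\R))\delta_0-\varpi$ in $\ell$. By (\ref{eq:a}), this turns each inner product into the form $a$. We get the $D^W$-part of the asserted identity, including the term $a(\sigma,\sigma')$. Its remainder is
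\[
a(U,\sigma')+\int_0^Ta\big(Db_r,1_{(r,\infty)}\sigma'\big)\,dr,
\]
plus the same expression with $V$ and $V'$ exchanged.

For the first term, $M\sigma'(t)$ is measurable with respect to $B$ and $(W_r)_{r\le t}$. The conditional expectation of $MU(t)$ given these is $\int_0^T1_{r<t}\,(MD\sigma_r)(t)\,dW_r$. By the It\^o isometry and the Cauchy--Schwarz inequality,
\[
|a(U,\sigma')|^2\le a(\sigma')\int_0^T\E\int_r^\infty|MD\sigma_r(t)|^2\,dt\,dr\le a(\sigma')\,Q(\sigma).
\]
For the second term, $M^*Db_r$ is supported in $(-\infty,r]$. Hence
\[
\big|a(Db_r,1_{(r,\infty)}\sigma')\big|^2\le\cE(b_r)\ \E\big|1_{(-\infty,r)}M^*(1_{(r,\infty)}\sigma')\big|_0^2 .
\]
By Lemma~\ref{lem:angle}(ii) for $M^*$, that term is at most $C\,\cD(b)^{1/2}\|\sigma'\|_T$.

The part involving $D^B$ follows by time reversal. Adding the two parts gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
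By Lemma~\ref{lem:hat}(iii), it suffices to prove (\ref{eq:reg}) when $\alpha<\frac12$ and $\sin\pi\alpha<\hat\eta$. Fix $\eta'$ with $\sin\pi\alpha<\eta'<\hat\eta$.

\emph{Step 1: the angle condition with an error term.} Let $\Delta^\sharp\hat\Psi$ be an increment of $\hat\Psi$ in which $t$ and $X$ are frozen and $\zeta$ changes by $\Delta\zeta$. By Lemma~\ref{lem:hat}(iii), the quadratic form $\E\la\Sigma,\zeta\ra+\frac{\eta'}2\|\Psi\|^2$ is at most $-c\|\Delta^\sharp\hat\Psi\|^2$ at this increment. By Lemma~\ref{lem:hat}(i), $\|\Delta\zeta\|\le C\|\Delta^\sharp\hat\Psi\|$. So, by Young's inequality, any $\Delta\hat\Psi$ with $\|\Delta\hat\Psi-\Delta^\sharp\hat\Psi\|\le\omega$ satisfies
\begin{equation}\label{eq:err}
\E\la\Delta\hat\Sigma,\Delta\hat\zeta\ra+\frac{\eta'}2\|\Delta\hat\Psi\|^2+c\|\Delta\zeta\|^2\le C\omega^2 .
\end{equation}
For an arbitrary increment at a fixed time we may take $\omega=C\|\Delta X\|$. Transfer this inequality to $q_r$, integrate in $r$, and use (\ref{eq:QX}). This gives
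\begin{equation}\label{eq:Qest}
Q(\hat\Sigma,\hat\zeta)+\frac{\eta'}2Q(\hat\Psi)\le C .
\end{equation}

Next apply (\ref{eq:err}) to the time increments $\Delta_\ell\hat\Psi(t)$ along the solution. If $t$ and $t+\ell$ both lie in $[0,T]$, we may take
\[
\omega^2=C\|\Delta_\ell X(t)\|^2+C|\ell|(1+\|v_t\|^2).
\]
If only one of them, say $r$, lies in $[0,T]$, compare with $\pm(\hat\Psi_r[X_r,\zeta_r]-\hat\Psi_r[X_r,0])$ and take $\omega=C$. By the equations and Lemma~\ref{lem:first}, $\int_\R\|\Delta_\ell X\|^2dt\le C(|\ell|\wedge1)$. Therefore $\int_\R\omega^2dt\le C(|\ell|\wedge1)$ as well. Now (\ref{eq:a}) and (\ref{eq:pi}) give
\begin{equation}\label{eq:aest}
a(X)\le C,\qquad a(\hat\Sigma,\hat\zeta)+\frac{\eta'}2a(\hat\Psi)+c\,a(\zeta)\le C .
\end{equation}

\emph{Step 2: monotonicity.} By (\ref{eq:q}), the form $\cE-\eta'^{-2}q_r$ is at least $c\,\cE$ on $\mathcal F_r$-measurable variables. There it equals $\E\la RD\,\cdot,D\,\cdot\ra$ for an operator $R$ on $L^2(0,r;E_1)\oplus L^2(r,T;E_2)$, extended by zero to $\mathfrak h$. By Lemma~\ref{lem:angle}(i), $R\ge0$. Transferring Lemma~\ref{lem:hat}(i) to this form, we get
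\[
\cD(\hat A,\hat v)\le\eta'^{-2}Q(\hat A,\hat v)-c\,\cD(v).
\]
Transferring the Lipschitz bound gives $Q(\hat A)\le\cD(\hat A)\le C\cD(v)$. With (\ref{eq:QX}), this bounds $Q(\hat F,\hat y)+Q(\hat f,\hat Y)$ by $C\cD(v)^{1/2}$. Using (\ref{eq:Qest}), we conclude that
\begin{equation}\label{eq:Dest}
\cD(\hat A,\hat v)\le-\frac1{2\eta'}Q(\hat\Psi)-c\,\cD(v)+C\cD(v)^{1/2}+C .
\end{equation}

\emph{Step 3: the energy estimate.} Apply Proposition~\ref{prop:ito} to $\hat y$ and $\hat Y$. Its left side is nonnegative, by transfer of Lemma~\ref{lem:hat}(ii). The four square roots in $\mathcal R$ add up to at most $(Q(\hat\Psi)a(\hat\Psi))^{1/2}$, by the Cauchy--Schwarz inequality. Hence
\[
0\le\cD(\hat A,\hat v)+a(\hat\Sigma,\hat\zeta)+\frac1{2\eta'}Q(\hat\Psi)+\frac{\eta'}2a(\hat\Psi)+C\cD(v)^{1/2}.
\]
Insert (\ref{eq:aest}) and (\ref{eq:Dest}). The terms in $\hat\Psi$ cancel, leaving
\[
\cD(v)+a(\zeta)\le C+C\cD(v)^{1/2}.
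\]
So $\cD(v)+a(v)\le C$. Letting $\varepsilon\downarrow0$ proves the first half of (\ref{eq:reg}).

\emph{Step 4: the projection error.} Let $\mathsf P$ be averaging over the grid intervals. Plancherel's theorem gives $|\Delta_\ell u|_0\le2|\ell|^\alpha|u|_\alpha$, and hence $|u-\mathsf Pu|_0\le C\tau^\alpha|u|_\alpha$. Let $t\in[t_k,t_{k+1})$. Since $\Pi_nv(t)=\E_k[\mathsf Pv(t)]$,
\[
\|v_t-\Pi_nv(t)\|\le\|v_t-\E_kv_t\|+\|v_t-\mathsf Pv(t)\| .
\]
Let $\mathsf P_k$ be the projection onto the subspace of $\mathfrak h$ that generates $\mathcal G_k$. The Gaussian Poincar\'e inequality, conditionally on $\mathcal G_k$, gives $\|v_t-\E_kv_t\|\le\|(I-\mathsf P_k)Dv_t\|$.

The $W$-component of $(I-\mathsf P_k)Dv_t$ equals $(I-\mathsf P)D^Wv_t$ on $[0,t_k)$. On $[t_k,t]$ it equals $D^Wv_t=-\Delta_\tau D^Wv_t$, and afterwards it vanishes. The $B$-component is symmetric. Thus $\|v_t-\E_kv_t\|^2\le C\tau^{2\alpha}\E|Dv_t|_\alpha^2$. Integration in $t$ completes the proof.
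\end{proof}

\subsection{Time Discretization of MV-FBDSDEs}

We approximate $v$ by the solution $v^n$ of (\ref{eq:sys}) in which, on each $[t_k,t_{k+1})$, the coefficient $A_t[v_t]$ is replaced by
\[
(F_k,f_k,G_k,g_k)=A_{t_k}[\bar v_k],\qquad\text{where }\bar v=\Pi_nv^n .
\]
Conditioning shows that $\bar v$ and the grid values $y_k,Y_k$ of $v^n$ satisfy a closed system, which involves only the increments of the noises:
\[
\begin{array}{ll}
y_{k+1}=\E_ky_k+\tau f_k+g_kW^{(k)},&\quad Y_k=\E_kY_{k+1}-\tau F_k-G_kB^{(k)},\smallskip\\
\bar y_k=\E_ky_k+\frac\tau2f_k,&\quad\bar Y_k=\E_kY_{k+1}-\frac\tau2F_k,\smallskip\\
\bar z_k=\tau^{-1}\E_k[y_k\otimes B^{(k)}],&\quad\bar Z_k=\tau^{-1}\E_k[Y_{k+1}\otimes W^{(k)}],\smallskip\\
y_0=x,&\quad Y_n=h[y_n].
\end{array}
\]

\begin{theorem}\label{thm:scheme}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$ with $\theta_1,\theta_2>0$. Then (\ref{eq:sys}) has a unique solution, and so does the scheme, for every $n$. If $0<\alpha<\alpha_0$, with $\alpha_0$ as in Theorem~\ref{thm:reg}, then
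\[
\max_k\|X_{t_k}-(y_k,Y_k)\|+\|v-\bar v\|_T\le Cn^{-\alpha}.
\]
\end{theorem}

\begin{proof}
For $\phi\in\fM$, let $S\phi$ solve (\ref{eq:sys}) with $A_t[v_t]$ replaced by $\phi_t$. The two equations are then solved in turn by martingale representation, as in \cite[Proposition~1.2]{PP}. The map $S$ is Lipschitz, also for the norm $\sup_t\|X_t\|$. It is monotone, because $(\Delta\phi,\Delta S\phi)_T=\E\la\Delta y_T,\Delta h\ra\ge0$ by (\ref{eq:ito}).

Let $A^n[u](t)=A_{t_k}[u_t]$ on $[t_k,t_{k+1})$. This map preserves $\mathcal V_n$. By Zarantonello's theorem, a Lipschitz, strongly monotone map of a Hilbert space is bijective, and its inverse has the same two properties. This applies to $-A$ on $\fM$ and to $-A^n$ on $\mathcal V_n$. The system and the scheme are equivalent to
\[
S\phi-A^{-1}[\phi]=0\ \text{ in }\fM,\qquad \Pi_nS\phi^n-(A^n)^{-1}[\phi^n]=0\ \text{ in }\mathcal V_n .
\]
By the same theorem, each has exactly one solution.

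Put $e=\|v-\bar v\|_T$ and $\omega=n^{-\alpha}$. By $(\mathbf A_3)$, $\|\phi-A^n[v]\|_T\le C\omega$. Together with Theorem~\ref{thm:reg}, this gives
\begin{equation}\label{eq:phi}
\|\phi-\Pi_n\phi\|_T\le\|\phi-A^n[\Pi_nv]\|_T\le C\omega .
\end{equation}
It also gives $\|\phi-\phi^n\|_T\le C(e+\omega)$, and therefore $\|v^n-\bar v\|_T\le C(e+\omega)$. Since $S$ is monotone and $v^n-\bar v$ is orthogonal to $\mathcal V_n$,
\begin{align*}
0\le(\phi-\phi^n,v-v^n)_T&=(\phi-\phi^n,v-\bar v)_T-(\phi-\Pi_n\phi,v^n-\bar v)_T\\
&\le-ce^2+C\omega(e+\omega).
\end{align*}
Thus $e\le C\omega$. The bound at the grid points follows from the Lipschitz property of $S$.
\end{proof}

\subsection{Sharpness of the Exponent}

We use two quantities that bound the error of any method from below. For a process $u$ and a random variable $\xi$, put
\[
e_n(u)=\inf\Big\|u-\sum_{j=1}^n\phi_j\xi_j\Big\|_T,\qquad e_n^*(\xi)=\inf\big\|\xi-\E[\xi|\mathcal G^\phi]\big\| .
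\]
The infima run over deterministic $\phi_1,\dots,\phi_n\in L^2(0,T;\R)$ and arbitrary square integrable $\xi_j$. The $\sigma$-field $\mathcal G^\phi$ is generated by $B$ and by all coordinates of the integrals $\int\phi_j\,dW$.

On any deterministic grid with $n$ intervals, every step process is at distance at least $e_n(u)$ from $u$. Likewise, every function of the increments of the noises is at distance at least $e_n^*(\xi)$ from $\xi$. In this subsection, constants may depend on the example.

\begin{theorem}\label{thm:sharp}
Let $0<\theta<L$ and $\alpha>\frac1\pi\arcsin(\theta/L)$. There is a system (\ref{eq:sys}) that satisfies (\ref{eq:thetaL}) and $(\mathbf A_1)$--$(\mathbf A_3)$ with $\theta_1,\theta_2,\theta_3>0$, for which
\[
e_n(Z)\ge cn^{-\alpha},\qquad e_n^*(y_T)\ge cn^{-\alpha}\qquad\text{for all }n\ge1 .
\]
Its coefficients do not depend on the law, $A$ is affine in $v$ and smooth in $t$, and its solution does not depend on $B$.
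\end{theorem}

The example lives on a Hilbert direct sum $\mathcal S$ of spaces of Hermitian matrices, with the Hilbert--Schmidt norm. A real function $\chi$ acts on matrices through their eigenvalues, and on $\mathcal S$ block by block. We write $\abs$ for the action of $s\mapsto|s|$.

If Hermitian $K,K'$ have eigenpairs $(\lambda_j,u_j)$ and $(\lambda'_k,u'_k)$, then
\[
\la(\chi(K)-\chi(K'))u_j,u'_k\ra=(\chi(\lambda_j)-\chi(\lambda'_k))\la u_j,u'_k\ra .
\]
Hence the action of $\chi$ has the same Lipschitz and monotonicity constants as $\chi$. When $\chi(0)=0$, this also holds for Hermitian Hilbert--Schmidt operators.

The noise space $E_1$ will be a complex Hilbert space, regarded as a real one. Complex numbers act on $L_2(E_1,\mathcal S)$ by rotating and dilating the noise: $(\lambda Z)e=Z(\lambda e)$. The map $Z\mapsto iZ$ is an isometry with square $-I$, so
\begin{equation}\label{eq:rot}
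|\lambda Z|=|\lambda||Z|,\qquad\la\lambda Z,Z\ra=\operatorname{Re}\lambda\,|Z|^2 .
\end{equation}
For $0<\kappa<1$ set
\[
\alpha_\kappa=\frac12-\frac2\pi\arctan\kappa=\frac1\pi\arcsin\frac{1-\kappa^2}{1+\kappa^2}=\frac2\pi\arctan\frac{1-\kappa}{1+\kappa}.
\]

\begin{proposition}\label{prop:core}
Let $0<\kappa<1$ and $\alpha>\alpha_\kappa$. There are $E_1$, $\mathcal S$ and a constant $\Theta\in L_2(E_1,\mathcal S)$ such that the unique solution of the FBSDE
\begin{equation}\label{eq:core}
dp_t=(\Theta-\kappa\,iU_t)\,dW_t,\quad dP_t=U_t\,dW_t,\quad p_0=0,\quad P_T=\abs(p_T)
\end{equation}
satisfies $e_n^*(p_T)\ge cn^{-\alpha}$ and $e_n(\sigma)\ge cn^{-\alpha}$ for all $n\ge1$, where $\sigma=\Theta-\kappa\,iU$.
\end{proposition}

We need a lemma on Volterra operators. Let $s_j(N)$ be the singular values of $N$. Then $\varrho_n(N)=(\sum_{j>n}s_j(N)^2)^{1/2}$ is the Hilbert--Schmidt distance from $N$ to the operators of rank at most $n$.

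\begin{lemma}\label{lem:volterra}
Let $N\neq0$ be a Hilbert--Schmidt operator on $L^2(0,T;\mathbb C)$ whose kernel $N(t,s)$ vanishes for $s>t$. Suppose that $\kappa|\operatorname{Im}\la Nu,u\ra|\le\operatorname{Re}\la Nu,u\ra$ for all $u$. Then for each $\alpha>\alpha_\kappa$ there is $c>0$ such that $\varrho_n(N)\ge cn^{-\alpha}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
We may assume $\alpha<\frac12$. The numerical range of $N$ lies in the sector $|\arg w|\le\psi$, where $\psi=\arctan(1/\kappa)=\frac\pi2(\alpha_\kappa+\frac12)$. Put $\psi'=\frac\pi2(\alpha+\frac12)$ and $\varsigma=\pi/(2\psi')=2/(1+2\alpha)$.

The operator $N$ is quasinilpotent, so $R(w)=(I-wN)^{-1}$ is entire. It is not constant, hence unbounded. The resolvent estimate in terms of the numerical range gives
\[
|R(w)|_{\rm op}\le C_1:=1/\sin(\psi'-\psi)\qquad\text{for }|\arg w|\ge\psi' .
\]
So $\log^+(|R|_{\rm op}/C_1)$ is subharmonic, vanishes outside the sector $|\arg w|<\psi'$, and is positive at some point $w_0$. Truncate this sector at radius $r$. The circular arc has harmonic measure $O(r^{-\varsigma})$ at $w_0$. Therefore
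\[
\max_{|w|=r}\log|R(w)|_{\rm op}\ge cr^\varsigma\qquad\text{for all large }r .
\]

For an upper bound, write $R(w)=(I+wN)(I-w^2N^2)^{-1}$. If $J$ is of trace class and $I-J$ is invertible, then \cite[Theorem~V.5.1]{GK}
\[
|\det(I-J)|\,|(I-J)^{-1}|_{\rm op}\le\prod_j(1+s_j(J)).
\]
For $J=w^2N^2$ the determinant is $1$, since there are no nonzero eigenvalues. Also $s_{2j}(N^2)\le s_{2j-1}(N^2)\le s_j(N)^2$. Thus, for all large $r$ and all $n\ge1$,
\[
cr^\varsigma\le\log(1+Cr)+2\sum_j\log\big(1+r^2s_j(N)^2\big)\le Cn\log r+2r^2\varrho_n(N)^2 .
\]
Choose $r^\varsigma=C'n\log(n+1)$ with $C'$ large. This gives $\varrho_n(N)\ge c\,(n\log(n+1))^{-\alpha}$. Since $\alpha>\alpha_\kappa$ was arbitrary, the logarithm can be dropped.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
For $\xi=\E\xi+\int_0^TU\,dW$, put $\mathcal H\xi=\int_0^TiU\,dW$. Then $\|\mathcal H\xi\|\le\|\xi\|$, and (\ref{eq:core}) is equivalent to
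\begin{equation}\label{eq:fix}
p_T=\Theta W_T-\kappa\,\mathcal H\abs(p_T).
\end{equation}
This equation has a unique solution by the contraction principle.

\emph{Step 1: one block.} Let $E_1=\mathbb C^d$ and $w=W/\sqrt{2d}$. Let $\mathcal S$ consist of the Hermitian matrices of size $1+d$, and take
\[
\Theta_de=\frac1{\sqrt{2d}}\begin{pmatrix}0&e^*\\e&0\end{pmatrix},\qquad\text{so that }|\Theta_d|^2=2 .
\]
Denote the solution by $p^d$ and its integrand by $\sigma^d$.

Let $\mathfrak L=\mathbb C\oplus L^2(0,T;\mathbb C)$, viewed as the $L^2$ space of the measure $\delta_0+dt$ on $[0,T]$. For a Hermitian Hilbert--Schmidt kernel $K$ on $\mathfrak L$, define the random Hermitian matrix
\[
I_d(K)=\begin{pmatrix}K(0,0)&\int K(0,s)\,dw_s^*\smallskip\\ \int K(t,0)\,dw_t&\iint K(t,s)\,dw_t\,dw_s^*\end{pmatrix}.
\]
The double integral is the sum of the iterated It\^o integrals over $s<t$ and over $t<s$. Since $dw^j\,d\bar w^k=\delta_{jk}\,dt/d$ and $dw^j\,dw^k=0$, we have $\|I_d(K)\|=|K|$.

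The operator $\mathcal H$ replaces the latest differential $dw$ by $i\,dw$. Hence
\[
\mathcal HI_d(K)=I_d(\mathcal H_0K),\qquad(\mathcal H_0K)(t,s)=i\operatorname{sgn}(t-s)K(t,s).
\]
We claim that, for each such $K$,
\begin{equation}\label{eq:abs}
\|\abs(I_d(K))-I_d(\abs K)\|\to0\qquad\text{as }d\to\infty .
\end{equation}
Both terms are $1$-Lipschitz in $K$. So it suffices to treat a finite sum $K=\sum\lambda_j\,u_j\otimes\bar u_j$ with orthonormal $u_j$. Put $\chi_j=(u_j(0),\int u_j\,dw)\in\mathbb C^{1+d}$. By It\^o's formula, $I_d(u_j\otimes\bar u_j)$ differs from $\chi_j\chi_j^*$ by a deterministic diagonal matrix of norm at most $d^{-1/2}$.

By the law of large numbers, the Gram matrix of the $\chi_j$ tends to the identity in probability. All moments of $|\chi_j|$ are bounded in $d$. The Gram--Schmidt procedure therefore gives orthonormal vectors $\tilde\chi_j$ with $\chi_j-\tilde\chi_j\to0$ in $L^4$. Up to errors that tend to $0$ in $L^2$,
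\[
I_d(K)=\sum\lambda_j\tilde\chi_j\tilde\chi_j^*,\qquad I_d(\abs K)=\sum|\lambda_j|\tilde\chi_j\tilde\chi_j^* .
\]
This proves (\ref{eq:abs}).

\emph{Step 2: the limit equation.} Let $K^0(t,0)=K^0(0,t)=1$ for $t>0$, and let $K^0=0$ elsewhere. Then $I_d(K^0)=\Theta_dW_T$. By the contraction principle there is a Hermitian Hilbert--Schmidt $K$ with
\begin{equation}\label{eq:K}
K=K^0-\kappa\,\mathcal H_0\abs K .
\end{equation}
Subtracting the image of (\ref{eq:K}) under $I_d$ from (\ref{eq:fix}), we obtain
\begin{equation}\label{eq:conv}
\|p^d_T-I_d(K)\|\le\frac\kappa{1-\kappa}\|\abs(I_d(K))-I_d(\abs K)\|\to0 .
\end{equation}

Let $N$ be the compression of $\kappa\abs K+iK$ to $L^2(0,T;\mathbb C)$. By (\ref{eq:K}), for $s,t>0$,
\[
N(t,s)=\kappa\big(1+\operatorname{sgn}(t-s)\big)(\abs K)(t,s)=2i\,1_{s<t}\,K(t,s).
\]
The sector condition of Lemma~\ref{lem:volterra} holds, because $|\la Ku,u\ra|\le\la(\abs K)u,u\ra$.

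Suppose that $N=0$. Then the positive operator $\abs K$ has zero compression to $L^2(0,T;\mathbb C)$, so it vanishes on this subspace, and so does $K$. Both kernels are then concentrated at $(0,0)$. Hence $\mathcal H_0\abs K=0$, and (\ref{eq:K}) gives $K=K^0$, which is not concentrated there. So $N\ne0$.

Finally, $s_j(N)\le\sqrt2\,s_j(K)$. Fix $\alpha'\in(\alpha_\kappa,\alpha)$. Lemma~\ref{lem:volterra} yields
\begin{equation}\label{eq:rho}
\sqrt2\,\varrho_n(K)\ge\varrho_n(N)\ge cn^{-\alpha'} .
\end{equation}

\emph{Step 3: lower bounds for one block.} Given $\phi_1,\dots,\phi_n$, let $\mathsf P$ be the projection onto their span. Put $\tilde{\mathsf P}=1\oplus\mathsf P$ on $\mathfrak L$. Then $\E[I_d(K)|\mathcal G^\phi]=I_d(\tilde{\mathsf P}K\tilde{\mathsf P})$, so
\[
e_n^*(I_d(K))\ge\varrho_{n+1}(K).
\]
The lower right block of the martingale integrand of $I_d(K)$ at time $t$ is the operator
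\[
e\mapsto\frac{e\,\beta_t^*+\beta_te^*}{\sqrt{2d}},\qquad\text{where }\beta_t=\int_0^t\overline{K(t,s)}\,dw_s .
\]
Its squared Hilbert--Schmidt norm is $2|\beta_t|^2$. So this block is $2^{-1/2}$ times the image of $N(t,\cdot)$ under a fixed real-linear isometry. Its distance from any sum $\sum\phi_j\xi_j$ is therefore at least $2^{-1/2}|N-\mathsf PN|\ge2^{-1/2}\varrho_n(N)$.

By (\ref{eq:conv}), (\ref{eq:rho}) and the It\^o isometry, there is $c>0$ with the following property. For every $m\ge1$ there is $d_m$ such that
\[
\min\big(e_n^*(p_T^{d_m}),\,e_n(\sigma^{d_m})\big)\ge cn^{-\alpha'}\qquad\text{for }1\le n\le2^m .
\]

\emph{Step 4: the direct sum.} Take the direct sum of these blocks, with independent noises and $\Theta=\bigoplus_mm^{-1}\Theta_{d_m}$. This operator is Hilbert--Schmidt. By positive homogeneity, the solution is $p=(m^{-1}p^{d_m})_m$. Given $n$, the block $m=\lceil\log_2(n+1)\rceil$ bounds both quantities from below by $cm^{-1}n^{-\alpha'}\ge c'n^{-\alpha}$.
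\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Define $k_*\in(0,1)$ by $(1-k_*^2)/(1+k_*^2)=\theta/L$. Then $\alpha_{k_*}<\alpha$. Choose $0<\kappa<k<k_*$ with $\alpha_\kappa<\alpha$, and then $\epsilon>0$ with $ke^{2\epsilon T}\le k_*$. Put
\[
b=\kappa/k<1,\qquad\mu_t=e^{\epsilon(T-t)},\qquad k_t=k\mu_t^2\le k_* .
\]
With $(p,P,U)$ from Proposition~\ref{prop:core}, let
\[
y=\mu p+b\mu^{-1}P,\qquad Y=\mu p-b\mu^{-1}P .
\]
Then $y_0$ is deterministic, and
\begin{equation}\label{eq:ex}
dy_t=-\epsilon Y_t\,dt+g_t\,dW_t,\qquad dY_t=-\epsilon y_t\,dt+Z_t\,dW_t,\qquad Y_T=h(y_T).
\end{equation}
Here $h$ is the action of the function $s\mapsto\frac{1-b}{1+b}s^+-\frac{1+b}{1-b}s^-$, so it is Lipschitz and strongly monotone. The integrands satisfy $g+Z=2\mu\sigma$ and $g-Z=2b\mu^{-1}U$. The relation $\sigma+\kappa\,iU=\Theta$ therefore reads
\begin{equation}\label{eq:gZ}
(1+ik_t)g_t+(1-ik_t)Z_t=2\mu_t\Theta .
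\end{equation}

This expresses $g$ as an affine function of $Z$, with linear part $-\lambda_t$, where $\lambda_t=\frac{1-ik_t}{1+ik_t}$. We have $|\lambda_t|=1$ and $\operatorname{Re}\lambda_t=\frac{1-k_t^2}{1+k_t^2}\ge\theta/L$. Now use $(Y/L,Z/L)$ as the backward variables, and take $E_2=\R$ and $G=-Lz$. By (\ref{eq:rot}), the resulting system satisfies (\ref{eq:thetaL}) and $(\mathbf A_1)$--$(\mathbf A_3)$ with positive constants. Its solution is $(y,Y/L,0,Z/L)$.

Since $p_T=(y_T+h(y_T))/2$ is a Lipschitz function of $y_T$, we have $e_n^*(p_T)\le Ce_n^*(y_T)$. Moreover,
\[
\sigma_t=\frac{ik_t}{\mu_t(1+ik_t)}Z_t+\frac1{1+ik_t}\Theta .
\]
Splitting the two factors into real and imaginary parts gives $e_{2n+2}(\sigma)\le Ce_n(Z)$. Proposition~\ref{prop:core} now yields both lower bounds.
\end{proof}

\begin{remark}
Finite sums of blocks give finite-dimensional systems that satisfy the assumptions with uniform constants. So no dimension-free estimate holds beyond the order (\ref{eq:exp}) in Euclidean spaces either. We do not decide what happens at the exponent itself, or for random grids. Nor do we claim that (\ref{eq:exp}) is optimal in a fixed finite dimension.
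\end{remark}

\section{Application to Stochastic Optimal Control}\label{sec:control}

An admissible control is a process $u=(u^1,u^2)\in\fM$ with values in $H\times L_2(E_1,H)$. The state $(y,z)\in\fM$ solves
\[
dy_t=u_t^1\,dt+u_t^2\,dW_t-z_t\,\dB_t,\qquad y_0=x .
\]
The cost to be minimized is
\[
J(u)=\Phi[y_T]+\int_0^T\big(\mathcal K_t[y_t,u_t^1]+\mathcal L_t[y_t,z_t,u_t^2]\big)\,dt .
\]
Here $\Phi,\mathcal K_t,\mathcal L_t$ are real functionals of square integrable random variables that depend only on their laws, such as $\Phi[y]=\E\varphi(y,\mathbb P_y)$. They are continuous in $t$. We put $\Lambda_t=\mathcal K_t+\mathcal L_t$ and impose the following conditions.

\medskip
$(\mathbf A_5)$ (i) The three functionals are Fr\'echet differentiable on $L^2$, and their gradients satisfy bounds of the form $(\mathbf A_1)$ and $(\mathbf A_3)$.

(ii) $\Phi$ is convex, and $\Lambda_t$ is strongly convex in $(y,z,u)$, uniformly in $t$.

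(iii) For fixed $t$ and $y$, the functional $\mathcal L_t[y,\cdot,\cdot]$ is $m_1$-strongly convex and its gradient is $m_2$-Lipschitz, where $0<m_1\le m_2$.

\medskip
The gradients are the $L$-derivatives of Lions. At a random variable, each of them is a Borel function of that variable, and this function depends only on the law; see \cite[Chapter~5]{CD} and \cite[Section~4.1]{ANG}.

\begin{theorem}\label{thm:control}
Let $\beta_0=\frac4\pi\arctan\sqrt{m_1/m_2}$.

{\rm (i)} Under $(\mathbf A_5)$ there is a unique optimal control $u^*$. For $0<\beta<\beta_0$,
\[
J(\Pi_nu^*)-J(u^*)\le Cn^{-\beta},
\]
with a constant that does not depend on the spaces.

{\rm (ii)} Let $m_1<m_2$ and $\beta>\beta_0$. There are a problem satisfying $(\mathbf A_5)$ and a constant $c>0$ such that
\[
J(u)-J(u^*)\ge cn^{-\beta}
\]
for every $n$ and every admissible $u$ that is a step process on a deterministic grid with $n$ intervals.
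\end{theorem}

\begin{proof}
(i) We construct the Hamiltonian system. Put $h=\nabla\Phi$. Given $v=(y,Y,z,Z)$, define $A_t[v]=(F,f,G,g)$ by
\begin{equation}\label{eq:ham}
\nabla_u\Lambda_t[y,z,f,g]=-(Y,Z),\qquad(F,G)=-\nabla_{(y,z)}\Lambda_t[y,z,f,g].
\end{equation}
By strong convexity, the first equation has a unique solution $(f,g)$. It is the limit of a gradient iteration started at $0$, so it is a function of $v$ determined by the law of $v$. Strong convexity and $(\mathbf A_5)$(i) also give $(\mathbf A_1)$ and $(\mathbf A_3)$. Furthermore,
\[
\E\la\Delta A,\Delta v\ra=-\E\la\Delta\nabla\Lambda_t,\Delta(y,z,f,g)\ra\le-c\|\Delta(y,z,f,g)\|^2\le-c'\|\Delta v\|^2 .
\]
So $(\mathbf A_2)$ holds with $\theta_1,\theta_2>0$.

Next, $(G,Z)=-\nabla_{(z,u^2)}\mathcal L_t[y,z,g]$. If $\Delta X=0$, the inequality for strongly convex functions with Lipschitz gradient \cite[Theorem~2.1.12]{Ne} reads
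\[
-\E\la\Delta\Sigma,\Delta\zeta\ra\ge\frac{m_1m_2\|\Delta(z,g)\|^2+\|\Delta(G,Z)\|^2}{m_1+m_2}.
\]
This is $(\mathbf A_4)$ with $c_1=1/c_2=(m_1m_2)^{1/4}$ and $\eta=2\sqrt{m_1m_2}/(m_1+m_2)$. For this value, $\frac1\pi\arcsin\eta=\beta_0/2$.

Let $v$ be the solution given by Theorem~\ref{thm:scheme}, and let $u^*=(f,g)$ along it. For a variation $\delta u$ of the control, with state variation $(\delta y,\delta z)$, formulas (\ref{eq:ito}) and (\ref{eq:ham}) give
\[
\E\la Y_T,\delta y_T\ra=-\big(\nabla\Lambda,(\delta y,\delta z,\delta u)\big)_T .
\]
Hence $J'(u^*)=0$. The state is an affine Lipschitz function of the control, so $J$ is strongly convex with Lipschitz gradient. It follows that
\begin{equation}\label{eq:quad}
c\|u-u^*\|_T^2\le J(u)-J(u^*)\le C\|u-u^*\|_T^2 .
\end{equation}
By (\ref{eq:phi}) with $\alpha=\beta/2$, we have $\|u^*-\Pi_nu^*\|_T\le Cn^{-\beta/2}$. This proves (i).

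(ii) After multiplying $J$ by a constant, we may assume $m_1m_2=1$. Put $k_*=(1-m_1)/(1+m_1)$, so that $\alpha_{k_*}=\beta_0/2$. Construct $y,Y,g,Z$ as in (\ref{eq:ex}) and (\ref{eq:gZ}), with this $k_*$ and with $\alpha=\beta/2$. Then $e_n(Z)\ge cn^{-\beta/2}$.

We make this system variational by doubling it, in the manner of the Brezis--Ekeland principle \cite{BE}. Take $H=\mathcal S\times\mathcal S$ and $E_2=\R$. Write the state as $\mathbf y=(y',y'')$ and the second control as $u^2=(u',u'')$. Define
\begin{align*}
\Phi&=\tfrac12\E\big[\la h(y'),y'\ra+\la h^{-1}(y''),y''\ra\big],\qquad
\mathcal K=\tfrac\epsilon2\|\mathbf y\|^2+\tfrac1{2\epsilon}\|u^1\|^2,\\
\mathcal L_t&=\tfrac12\|z\|^2+\frac{\|(1+ik_t)u'+(1-ik_t)u''-2\mu_t\Theta\|^2}{2(1-k_t^2)}-\E\la u',u''\ra .
\end{align*}
The gradient of $\Phi$ is $(h(y'),h^{-1}(y''))$, which is Lipschitz and monotone. The part of $\mathcal L_t$ that is quadratic in $u^2$ equals
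\[
\frac{(1+k_t^2)\|u^2\|^2+4k_t\,\E\la iu',u''\ra}{2(1-k_t^2)} .
\]
Its Hessian has the eigenvalues $\big(\frac{1+k_t}{1-k_t}\big)^{\pm1}$, which lie in $[m_1,m_2]$. So $(\mathbf A_5)$ holds.

Consider the state $(y,Y)$ with $z=0$, the adjoint process $(Y,y)$ with integrand $(Z,g)$, and the controls $u^1=-\epsilon(Y,y)$ and $u^2=(g,Z)$. By (\ref{eq:gZ}), the middle term of $\mathcal L_t$ vanishes there, so $\nabla_{u^2}\mathcal L_t=-(Z,g)$. Together with (\ref{eq:ex}), this shows that these processes solve the Hamiltonian system defined by (\ref{eq:ham}). Hence $Z$ is a component of $u^*$.

If $u$ is a step process on a deterministic grid with $n$ intervals, (\ref{eq:quad}) now gives
\[
J(u)-J(u^*)\ge c\,e_n(Z)^2\ge c'n^{-\beta}.\qedhere
\]
\end{proof}

\end{document}
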